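# AN APPROXIMATION ALGORITHM WITH OPTIMAL LEADING CONSTANT FOR BUY-AND-HOLD INDEX TRACKING IN EFFICIENT LOGNORMAL MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An index fund often buys $K$ out of $N$ assets and holds them until the next re-balancing date. If the weights are instead kept constant, the least tracking error cannot be approximated within any factor unless P = NP. We show that buy-and-hold portfolios behave differently. We assume that short selling is prohibited and that prices, measured in units of the index, are driftless geometric Brownian motions with an arbitrary covariance matrix. Let $s>0$ be the smallest of their log-variances over the holding period. For every fixed $\eta>0$, a randomized hybrid method minimizes the expected future squared tracking error within the factor $(2+\eta)/s+C_\eta$, where $C_\eta$ depends only on $\eta$. It meets the cardinality and budget constraints exactly, and the position and transaction cost constraints up to a tolerance $\eta$. Its running time is polynomial in the input length, $1/s$ and the largest log-variance. The leading constant is optimal: approximation within $2/s$ is NP-hard. For a quadratic approximation of the error, our upper and lower factors differ by essentially one at every $s$.

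## 1. Introduction.

A passive fund manager takes the market to be efficient and aims only to follow an index. Since holding every constituent is expensive, the manager usually replicates the index partially. A small number $K$ of assets is bought, subject to limits on positions and transaction costs, and is then left untouched for some period. The basic question is whether these assets can be chosen efficiently so that the future tracking error is provably comparable with the best possible.

Beasley, Meade and Chang [4] formulated the buy-and-hold problem with realistic constraints and treated it by an evolutionary heuristic. Ruiz-Torrubiano and Suárez [22] kept the weights constant and combined a genetic algorithm with quadratic programming. Li, Yang, Zhu and Li [13], whose paper is our starting point, retained the buy-and-hold strategy. They approximated its error by a convex function, proved that the two errors tend to zero together under suitable conditions, and selected assets by simulated annealing. These methods minimize a past error as a proxy for the future one, and none has an approximation guarantee. See [10] for a recent survey and [12] for early hardness results.

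There is a strong reason for this lack of guarantees. With constant weights, the problem is a form of sparse least squares. It is NP-hard to decide whether the optimum is zero, so no approximation factor is possible (see [16] and Section 5). Positive results for sparse regression typically allow extra variables, in a number governed by a restricted condition number [3, 14], or rely on a ridge term in the objective [18, 24, 25].

In this work, we show that the obstruction disappears for the expected future error of a buy-and-hold portfolio. The risks of $K$ assets may cancel perfectly on the day of purchase, but the weights then move, and no choice of assets can cancel the effect of this movement. The resulting error acts like a ridge term.

We work with long-only portfolios in a market where relative prices are driftless geometric Brownian motions. Let $\underline s>0$ and $\bar s$ be their smallest and largest log-variances over the holding period, and put
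$$R(s)=\frac{e^s-1}{e^s-1-s}.$$
This function is decreasing, and $2/s<R(s)\le 1+2/s$. Our algorithms are randomized and allow a tolerance $\eta$ in the position and cost constraints. We prove the following.

- The exact squared error can be minimized within the factor $(2+\eta)/\underline s+C_\eta$, in time polynomial in the input length, $\bar s$ and $1/\underline s$ (Theorem 2). The factor does not depend on $N$, $K$, $\bar s$ or the correlations. The covariance matrix may be singular.
- A quadratic approximation in the spirit of [13] can be minimized within $(1+\eta)(R(\underline s)+1)$ (Theorem 1).
- For both objectives, every factor below $R(\underline s)$ is NP-hard, even with the cardinality constraint alone (Theorem 3).
- If $\bar s$ is bounded, guarantees of the optimal order persist under bounded drifts, for the mean absolute error, and when the covariance is estimated from $O(K\log(eN/K))$ independent Gaussian observations (Corollary 1).

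We know of no earlier multiplicative guarantee for index tracking that keeps the cardinality $K$ and allows arbitrary correlations. The main new ingredient is a lower bound on the error that holds for all correlations and horizons (Proposition 2). The method combines it with perspective relaxations [11], random selection in the manner of Maurey [19] and of [18, 24], and determinantal sampling [15].

Section 2 formulates the problem. Section 3 proves the lower bounds and compares the exact and approximate errors. Section 4 presents the hybrid method, Section 5 proves hardness, and Section 6 concludes.

## 2. Problem formulation.

### 2.1. Preliminary.

Rescale time so that the holding period is $[0,1]$. Let $S_i(t)$ be the price of asset $i$ and $I(t)$ the value of the index. Our standing assumption is
$$U_i(t):=\frac{S_i(t)/S_i(0)}{I(t)/I(0)}=\exp\Big(\theta_i\cdot W_t-\frac t2|\theta_i|^2\Big),\tag{1}$$
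where $W$ is a standard multidimensional Brownian motion. We write
$$s_{ij}=\theta_i\cdot\theta_j,\qquad s_i=s_{ii},\qquad \underline s=\min_i s_i>0,\qquad \bar s=\max_i s_i.$$
If the period lasts $L$ years, then $(s_{ij})$ is $L$ times the annual covariance matrix of the returns in excess of the index.

The absence of drift expresses market efficiency: the index is the numéraire portfolio [20]. The benchmark is modelled as a separate process, as in [5]. It may be a fixed-weight mix of the assets. A capitalization-weighted index of the same assets fits (1) only approximately.

Let $\Delta$ be the unit simplex in $\mathbb R^N$. A portfolio bought with weights $w\in\Delta$ has relative value $u_w(t)=\sum_iw_iU_i(t)$. It satisfies
$$du_w=u_w\,m_t\cdot dW_t,\qquad m_t=\frac{\sum_iw_iU_i(t)\theta_i}{u_w(t)}.$$
We abbreviate $U_i=U_i(1)$ and $u_w=u_w(1)$.

### 2.2. Practical constraints.

As in [6] and in the approximation of [13], a fixed sum is set aside for costs. All quantities are fractions of the invested capital. Let $\bar w$ be the old portfolio, let $f_i^b,f_i^s\ge0$ be the buying and selling rates, and let $f$ be the largest rate. The transaction cost is
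$$g(w)=\sum_ig_i(w_i),\qquad g_i(y)=\max\{f_i^b(y-\bar w_i),\ f_i^s(\bar w_i-y)\}.$$
Given $0\le\epsilon_i\le\delta_i\le1$, we call $w\in\Delta$ *feasible* if it vanishes outside a set $J$ of $K$ assets and
$$\epsilon_i\le w_i\le\delta_i\quad(i\in J),\qquad g(w)\le\gamma.$$
We call it *$\eta$-feasible* if these inequalities are replaced by
$$(1-\eta)\epsilon_i\le w_i\le(1+\eta)\delta_i\quad(i\in J),\qquad g(w)\le\gamma+\eta f.$$

Some tolerance is needed, because feasibility with $\epsilon_i=\delta_i$ is a subset sum problem. In the *pure cardinality problem*, where $\epsilon_i=0$, $\delta_i=1$ and $f=\gamma=0$, the two notions coincide.

### 2.3. Objective function and approximation.

In continuous time, the sum of squared differences between portfolio and index returns becomes $\int_0^1|m_t|^2dt$. Since $m_t$ is bounded, Itô's formula gives the familiar identity between tracking error and loss of growth:
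$$F(w):=E\int_0^1|m_t|^2dt=-2E\log u_w.\tag{2}$$
By Jensen's inequality, $F(w)\le\bar s$.

The device of [13] replaces the portfolio value in the denominator by a multiple of the index. Applied to $m_t$, it replaces $u_w(t)$ by $1$ and yields
$$Q(w):=E\int_0^1\Big|\sum_iw_iU_i(t)\theta_i\Big|^2dt=E\Big(\sum_iw_i(U_i-1)\Big)^2=\sum_{i,j}w_iw_j(e^{s_{ij}}-1).\tag{3}$$
In [13] the device is applied to the portfolio return, whereas we apply it to the difference of returns. We use (3) and the notation $u_w$ also for $w\notin\Delta$.

To cover the mean absolute error and inefficient markets, put
$$F^\mu_\alpha(w)=E^\mu\int_0^1|m_t|^\alpha dt,\qquad\alpha=1,2,$$
where $W$ has a progressively measurable drift $\mu$ under $E^\mu$. Thus $F=F_2^0$.

### 2.4. Optimization problem.

We assume that a feasible portfolio exists. Let $F^*$, $Q^*$ and $(F^\mu_\alpha)^*$ be the minima over feasible portfolios. The matrix $(s_{ij})$ and the constraint data are rational. In describing algorithms, we allow real arithmetic with elementary functions and exact sampling of uniform and normal variables.

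## 3. Validity of the approximation.

Let $h(x)=e^x-1-x\ge0$. Let $\chi(v)=v^2$ for $|v|\le1$ and $\chi(v)=2|v|-1$ otherwise. The function $\chi$ is even and convex, and elementary calculus gives
$$\begin{gathered}\min(v^2,|v|)\le\chi(v)\le\min(v^2,2|v|),\qquad\chi(\lambda v)\ge\lambda^2\chi(v)\quad(0\le\lambda\le1),\\ \chi(a+b)\le2\chi(a)+2\chi(b),\qquad\chi\le3h,\qquad\chi(v)\le4\big(v-\log(1+v)\big)\quad(v>-1).\end{gathered}\tag{4}$$

We use three known facts about Gaussian measures.

*Šidák's inequality* [23]. A centered Gaussian vector $(X_i)$ satisfies $P(|X_i|\le a_i\text{ for all }i)\ge\prod_iP(|X_i|\le a_i)$. Integration over level sets gives
$$E\prod_i\phi_i(|X_i|)\ge\prod_iE\phi_i(|X_i|)$$
for nonnegative nonincreasing functions $\phi_i$.

*Nelson's inequality* [17]. For $p\ge2$, the Ornstein–Uhlenbeck operator with correlation $\rho=(p-1)^{-1/2}$ is a contraction from Gaussian $L^2$ to $L^p$. It acts on $e^{\theta\cdot x-|\theta|^2/2}$ by replacing $\theta$ with $\rho\theta$. Hence, for real $c_i$,
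$$\begin{aligned}\Big\|\sum_ic_i(U_i-1)\Big\|_p^2&\le\sum_{i,j}c_ic_j\big(e^{(p-1)s_{ij}}-1\big),\\ \Big\|\sum_ic_iU_i(t)\Big\|_p^2&\le\sum_{i,j}c_ic_je^{(p-1)ts_{ij}}.\end{aligned}\tag{5}$$

*Chen's theorem* [7, Theorem 1]. Suppose that $\phi$ is convex and $Ee^{\lambda\phi(W_1)}<\infty$ for all $\lambda>0$. Then $\lambda^{-1}\log Ee^{\lambda\phi(W_1)}$, extended by $E\phi(W_1)$ at zero, is convex in $\lambda$. Now $\log u_w$ is a convex function of $W_1$, and $Eu_w=1$. Comparing $\lambda=0,\frac12,1$, we obtain
$$F(w)\le-8\log E\sqrt{u_w},\qquad w\in\Delta.\tag{6}$$

The next two propositions show that part of the error of each asset cannot be hedged by the others.

**Proposition 1.** *For every $w\in\Delta$,*
$$Q(w)\ge\Big|\sum_iw_i\theta_i\Big|^2+\sum_iw_i^2h(s_i).$$
*In particular, $\sum_iw_i^2(e^{s_i}-1)\le R(\underline s)Q(w)$.*

*Proof.* By (3),
$$Q(w)=\Big|\sum_iw_i\theta_i\Big|^2+\sum_{i,j}w_iw_jh(s_{ij}).\tag{7}$$
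Discard the terms with $i\ne j$, which are nonnegative. The second claim follows from $e^{s_i}-1=R(s_i)h(s_i)$. □

Splitting a kernel into a positive semidefinite part and a nonnegative part is standard in energy bounds for spherical codes [8]. The exact error needs another argument.

**Proposition 2.** *For every $\eta\in(0,1)$ there is $\kappa_0>0$ with the following property. For each $\kappa\in(0,\kappa_0]$ there is $c_\kappa>0$, depending only on $\kappa$, such that in every market (1) and for every $w\in\Delta$,*
$$F(w)\ge\frac{1-\eta}2\sum_{s_i\le\kappa}w_i^2s_i^2+c_\kappa\sum_{s_i>\kappa}E\chi\big(w_i(U_i-1)\big).\tag{8}$$
*Moreover, for an absolute constant $c_0>0$, every portfolio of at most $K$ assets satisfies*
$$F(w)\ge F_0:=c_0\min(\underline s,1)^2/K.\tag{9}$$

*Proof.* Put $V_i=e^{-s_i/2}\cosh(\theta_i\cdot W_1)$ and $v=\sum_iw_iV_i$. Then $v$ is the average of the values of $u_w$ at $W_1$ and $-W_1$. Concavity of the logarithm and Frullani's integral give
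$$F(w)\ge-2E\log v=2\int_0^\infty\big(Ee^{-\lambda v}-e^{-\lambda}\big)\frac{d\lambda}\lambda.$$
Fubini's theorem applies because $E|\log v|<\infty$ and $e^{-\lambda v}-e^{-\lambda}$ has constant sign for each $v$.

Let $X_i=V_i-1$ and $\Lambda_i(a)=\log Ee^{-aX_i}$. Since $EX_i=0$, we have $\Lambda_i\ge0$. Each $e^{-\lambda w_iV_i}$ is a nonincreasing function of $|\theta_i\cdot W_1|$. Šidák's inequality therefore gives
$$Ee^{-\lambda v}\ge e^{-\lambda}\exp\sum_i\Lambda_i(\lambda w_i)\ge e^{-\lambda}\Big(1+\sum_i\Lambda_i(\lambda w_i)\Big).$$
The correlations have now disappeared:
$$F(w)\ge\sum_i\Psi_i(w_i),\qquad\Psi_i(y)=2\int_0^\infty e^{-\lambda}\Lambda_i(\lambda y)\frac{d\lambda}\lambda.\tag{10}$$
It remains to bound $\Psi_i(y)$ for $0\le y\le1$.

Direct calculation gives $EV_i^2=\cosh s_i$ and $EV_i^3=(e^{3s_i}+3e^{-s_i})/4$. Thus $EX_i^2\ge s_i^2/2$, and $EX_i^3=O(s_i^3)$ as $s_i\to0$. From $e^{-x}\ge1-x+x^2/2-x^3/6$ we obtain, for every fixed $A$,
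$$\Lambda_i(a)\ge(1-o(1))\,a^2s_i^2/4\qquad(s_i\to0),$$
uniformly for $0\le a\le A$. Choose $A$ with $\int_0^A\lambda e^{-\lambda}d\lambda>1-\eta$, and then choose $\kappa_0\le1$ small enough. This yields
$$\Psi_i(y)\ge(1-\eta)y^2s_i^2/2\qquad(s_i\le\kappa_0).\tag{11}$$

Now let $s_i>\kappa$. For $0\le a\le1$ we have $Ee^{-aX_i}=1+Eh(-aX_i)\le e$, because $X_i\ge-1$. Since $\log(1+t)\ge t/2$ on $[0,e-1]$, (4) gives $\Lambda_i(a)\ge\frac16E\chi(aX_i)$. Integrating over $0\le\lambda\le1$, we get
$$\Psi_i(y)\ge\tfrac1{12}E\chi(yX_i)\ge\tfrac1{12}y^2E\chi(X_i).\tag{12}$$

The event $|\theta_i\cdot W_1|\le\sqrt{s_i}/2$ has probability greater than $1/3$. On this event $V_i\le e^{-3\kappa/8}$, since $\cosh x\le e^{x^2/2}$. Hence
$$E\chi(X_i)\ge\tfrac13\big(1-e^{-3\kappa/8}\big)^2.\tag{13}$$
Finally, $0<U_i\le2V_i$ implies $|U_i-1|\le2|X_i|+1$, so that
$$\chi\big(y(U_i-1)\big)\le8\chi(yX_i)+2y^2.$$
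By (12) and (13), the expectation of the right side is at most $\Psi_i(y)/c_\kappa$ for a suitable $c_\kappa$. This proves (8).

For (9), take $\eta=1/2$ and $\kappa=\kappa_0$ in (10)–(13), and use $\sum_iw_i^2\ge1/K$. □

The following is a multiplicative counterpart, for expected errors, of Propositions 1 and 2 of [13].

**Proposition 3.** *Suppose that $\bar s\le\Gamma$ and $\int_0^1|\mu_t|^2dt\le\Gamma$ almost surely. There is $C$, depending only on $\Gamma$, such that for all $w\in\Delta$ and $\alpha=1,2$,*
$$C^{-1}Q(w)^{\alpha/2}\le F_\alpha^\mu(w)\le CQ(w)^{\alpha/2},\tag{14}$$
$$|F(w)-Q(w)|\le C\min\{F(w),Q(w)\}^{3/2}.\tag{15}$$

*Proof.* Let $k$ be a $C^2$ function on $[-\Gamma,\Gamma]$ with $k(0)=0$ and $k'(0)\ge0$. Then $k(x)\le k'(0)x+C'h(x)$ on this interval. Both terms in (7) lie between $0$ and $Q(w)$, so
$$\sum_{i,j}w_iw_jk(s_{ij})\le C''Q(w).\tag{16}$$
The constants depend only on $\Gamma$ and the $C^2$ norm of $k$.

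Write $Q=Q(w)$, $u=u_w(t)$ and $Y=u|m_t|$. Use norms with respect to $dt\otimes P$, so that $\|Y\|_2^2=Q$. Apply (5) to each coordinate of $\sum_iw_iU_i(t)\theta_i$. Minkowski's inequality and (16) give, for $2\le p\le6$,
$$\|Y\|_p^2\le\sup_{t\le1}\sum_{i,j}w_iw_js_{ij}e^{(p-1)ts_{ij}}\le CQ.$$

Let $Z$ be the Girsanov density of the drift $\mu$. Each fixed positive or negative moment of $Z$ is bounded in terms of $\Gamma$. The same holds for $u$, by Jensen's inequality. Since $F^\mu_\alpha=\|Zu^{-\alpha}Y^\alpha\|_1$, the Cauchy–Schwarz inequality gives
$$F_\alpha^\mu\le\|Zu^{-\alpha}\|_2\|Y\|_{2\alpha}^\alpha\le CQ^{\alpha/2}$$
and
$$Q^2\le F_\alpha^\mu\,\|Z^{-1}u^\alpha Y^{4-\alpha}\|_1\le CF_\alpha^\mu\,Q^{2-\alpha/2}.$$
This proves (14).

Next, $F(w)=2E(u_w-1-\log u_w)$, and
$$\big|2(x-1-\log x)-(x-1)^2\big|\le|x-1|^3\max(1,1/x)\qquad(x>0).$$
By (5) and (16), $\|u_w-1\|_4^2\le CQ$. Hölder's inequality now gives $|F-Q|\le CQ^{3/2}$. Since $Q\le CF$ by (14), we obtain (15). □

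## 4. A hybrid method.

A convex program determines, for each asset, a probability of selection and the amount to buy if it is selected. A random procedure then selects exactly $K$ assets. In the proofs we assume $\eta\le1/10$, and we put $\zeta=\eta^3/32$.

### 4.1. Selection of the asset set.

For a set $H$ of at most $1/\zeta$ assets, let $\mathcal P_H$ consist of all $(z,w)\in[0,1]^N\times\Delta$ such that
$$\begin{gathered}\sum_iz_i=K,\qquad\epsilon_iz_i\le w_i\le\delta_iz_i,\qquad z_i=1\ \ (i\in H),\qquad w_i\le\zeta z_i\ \ (i\notin H),\\ \sum_i\big[z_ig_i(y_i)+(1-z_i)g_i(0)\big]\le\gamma.\end{gathered}$$
Here and below $y_i=w_i/z_i\in[0,1]$, with $y_i=0$ if $z_i=0$. For convex $\phi$, the perspective $z_i\phi(y_i)$ is convex in $(z_i,w_i)$. For $\phi=g_i$ it is piecewise linear, so $\mathcal P_H$ is a polytope.

If $w^*$ is feasible with asset set $J^*$, then $(1_{J^*},w^*)\in\mathcal P_H$ for $H=\{i:w_i^*>\zeta\}$. We try all $N^{O(\eta^{-3})}$ sets $H$. In the analysis, $H$ is the set belonging to an optimal portfolio.

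For $z\in[0,1]^N$ with sum $K$, one can construct an orthogonal projection $\Pi$ with diagonal $z$ and sample its determinantal distribution in polynomial time [15]. The sample $J$ has exactly $K$ elements. Its indicators $\xi_i$ have means $z_i$ and covariance matrix $\operatorname{diag}(z)-(|\Pi_{ij}|^2)$. By the Schur product theorem,
$$\operatorname{Cov}(\xi)\preceq\operatorname{diag}(z).\tag{17}$$

**Procedure 0.** Given $(z,w)\in\mathcal P_H$, draw $J$ in this way. Set $x_i=\xi_iy_i$ and $M=\sum_ix_i$. Accept the draw if
$$|M-1|\le\eta/2\qquad\text{and}\qquad g(x)\le\gamma+\eta f/2,$$
and in that case return $\hat w=x/M$.

**Lemma 1.** *An accepted portfolio is $\eta$-feasible, and $1/M\le1+\eta$. The probability of rejection is at most $\eta/4$. For any nonnegative function $Y$ of $J$, with probability at least $\eta/4$ the draw is accepted and $Y\le(1+\eta)EY$.*

*Proof.* We have $\epsilon_i\le y_i\le\delta_i$ for $i\in J$. On acceptance, $|1/M-1|\le\eta$ and $g(\hat w)\le g(x)+f|M-1|$. This proves the first claim.

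Next, $EM=1$ and $Eg(x)\le\gamma$. The indicators in $H$ are constant, and $|g_i(y_i)-g_i(0)|\le fy_i$. Thus (17) gives
$$\operatorname{Var}M\le\sum_{i\notin H}z_iy_i^2\le\zeta,\qquad\operatorname{Var}g(x)\le f^2\zeta.$$
By Chebyshev's inequality, rejection has probability at most $8\zeta/\eta^2=\eta/4$. By Markov's inequality, $Y\le(1+\eta)EY$ has probability at least $\eta/(1+\eta)\ge\eta/2$. □

### 4.2. The approximate problem.

**Theorem 1.** *Assume (1) and fix $\eta\in(0,1)$. A randomized polynomial-time algorithm returns, with probability at least $0.9$, an $\eta$-feasible portfolio with*
$$Q(\hat w)\le(1+\eta)\big(R(\underline s)+1\big)Q^*.$$

*Proof.* Minimize over $\mathcal P_H$, within a factor $1+\eta$, the function
$$G_Q(z,w)=Q(w)+\sum_iz_iy_i^2(e^{s_i}-1).$$
This is a second-order cone program. By Proposition 1, its minimum is at most $(1+R(\underline s))Q^*$.

Apply Procedure 0 to the solution. Since $Ex=w$, (17) gives $EQ(x)\le G_Q(z,w)$. Also $Q(\hat w)=Q(x)/M^2$. By Lemma 1, with probability at least $\eta/4$ we obtain an $\eta$-feasible portfolio with
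$$Q(\hat w)\le(1+\eta)^4(1+R(\underline s))Q^*.$$
Repeat $O(1/\eta)$ times for each $H$ and keep the best accepted portfolio. Finally, replace $\eta$ by a small constant multiple of itself. □

For example, relative volatilities of at least 30% and a three-year holding period give $R(\underline s)+1<8.8$. For small $\eta$, the factor in $\sqrt Q$ is then below three.

### 4.3. The exact problem.

When $\bar s$ is large, $Q$ can be dominated by rare events and is no longer comparable with $F$. We therefore use two other programs, one suited to small $F^*$ and one to large $F^*$.

Let $\varphi(v)=4(\sqrt{1+v}-1)^2$.

**Lemma 2.** *There is $C_1\ge1$, depending only on $\eta$, such that for $a+b\ge-1$,*
$$\varphi(a+b)\le(1+\eta)^2a^2+C_1\big(a^4+\chi(b)\big).$$

*Proof.* We have $\varphi(v)=4v^2/(1+\sqrt{1+v})^2$. If $|a|,|b|\le\eta/4$, then
$$\varphi(a+b)\le(1+\eta)(a+b)^2\le(1+\eta)^2a^2+(1+\eta)(1+1/\eta)\chi(b).$$
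Otherwise use $\varphi(a+b)\le4\chi(a+b)\le8\chi(a)+8\chi(b)$. Either $|a|>\eta/4$ and $\chi(a)\le16a^4/\eta^2$, or $|a|\le|b|$ and $\chi(a)\le\chi(b)$. □

Fix $\kappa=\min\{\kappa_0,\eta/(144C_1)\}$, with $\kappa_0$ from Proposition 2. On $\mathcal P_H$ define the convex functions
$$G_1=\sum_{s_i\le\kappa}z_iy_i^2(e^{s_i}-1),\qquad G_2=E\chi(u_w-1)+\sum_{s_i>\kappa}z_iE\chi\big(y_i(U_i-1)\big),$$
$$G_F=G_1+16C_1G_2,$$
and the concave functions
$$A_B=E\min\Big\{1,\ \sum_i\min(z_i,e^Bw_iU_i)\Big\},\qquad B=2,\dots,\lceil\bar s\rceil+2.$$

**Algorithm (A hybrid method for the exact problem).**

1. *Relaxation.* For each nonempty $\mathcal P_H$, minimize $G_F$ with additive error $F_0$. For each $B$, maximize $A_B$ with additive error $0.05$.
2. *Selection.* Apply Procedure 0 to each solution $\lceil20/\eta\rceil$ times.
3. *Evaluation.* Estimate $F$ with additive error $F_0$ for every accepted portfolio, and return the best one.

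**Theorem 2.** *Assume (1) and fix $\eta\in(0,1)$. The algorithm, run with a small constant multiple of $\eta$, returns with probability at least $0.9$ an $\eta$-feasible portfolio with*
$$F(\hat w)\le\Big(\frac{2+\eta}{\underline s}+C_\eta\Big)F^*,$$
*where $C_\eta$ depends only on $\eta$. Its running time is polynomial in the input length, $\bar s$ and $1/\underline s$.*

*Proof.* Let $w^*$ be optimal. We write $E_U$ and $E_J$ for expectations over the market and over the independent selection.

*Step 1. The function $G_F$ bounds the effect of selection.* Apply Procedure 0 to a point $(z,w)$, and put
$$a=\sum_{s_i\le\kappa}(x_i-w_i)(U_i-1),\qquad b=u_w-1+\sum_{s_i>\kappa}(x_i-w_i)(U_i-1).$$
Let $Y=E_U[a^2+C_1a^4+C_1\chi(b)]$ on acceptance, and let $Y=0$ otherwise. On acceptance $u_{\hat w}-1=(a+b)/M$, so Lemma 2 and (4) give
$$D:=8\big(1-E_U\sqrt{u_{\hat w}}\big)=E_U\varphi(u_{\hat w}-1)\le(1+\eta)^4Y.$$
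We bound the three terms of $E_JY$. First, (17) gives $E_JE_Ua^2\le G_1$.

Second, (5) gives $E_Ua^4\le q^2$, where
$$q=\sum_{s_i,s_j\le\kappa}(x_i-w_i)(x_j-w_j)(e^{3s_{ij}}-1).$$
This quadratic form is positive semidefinite, so (17) gives $E_Jq\le3e^{2\kappa}G_1\le4G_1$. On acceptance $\|x-w\|_1\le3$, and hence $q\le9(e^{3\kappa}-1)\le36\kappa$. The second term thus contributes at most $144C_1\kappa G_1\le\eta G_1$.

Third, fix the market outcome and put $c_i=y_i(U_i-1)$. Split $\sum_{s_i>\kappa}(\xi_i-z_i)c_i$ into the part $b'$ with $|c_i|\le1$ and the remaining part $b''$. By (4), (17) and $E_J|\xi_i-z_i|\le2z_i$,
$$E_J\chi(b'+b'')\le2E_J(b')^2+4E_J|b''|\le8\sum_{s_i>\kappa}z_i\chi(c_i).$$
It follows that $E_JE_U\chi(b)\le16G_2$.

Altogether $E_JY\le(1+\eta)G_F$. By Lemma 1, with probability at least $\eta/4$ the draw is accepted and
$$D\le(1+\eta)^6G_F(z,w).\tag{18}$$

*Step 2. Small optimal error.* At the point $(1_{J^*},w^*)$, the last inequality of (4) and Proposition 2 give $G_2\le(2+1/c_\kappa)F^*$. Proposition 2 also gives
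$$G_1\le e^\kappa\sum_{s_i\le\kappa}(w_i^*)^2s_i\le\min\Big\{\frac{2e^\eta F^*}{(1-\eta)\underline s},\ \eta\Big\}.$$
Since $F_0\le F^*$, the computed minimizer satisfies
$$G_F\le\min\Big\{\frac{2e^\eta F^*}{(1-\eta)\underline s},\ \eta\Big\}+C_2F^*,$$
where $C_2$ depends only on $\eta$.

Suppose that $F^*\le\eta/C_2$. Then (18) implies $D\le4\eta$, and (6) gives
$$F(\hat w)\le-8\log(1-D/8)\le(1+\eta)D\le(1+\eta)^7\Big(\frac{2e^\eta}{(1-\eta)\underline s}+C_2\Big)F^*.\tag{19}$$

*Step 3. Large optimal error.* The positive part of $\log u_{w^*}$ has mean at most $1$. Its negative part therefore has mean at most $F^*/2+1$. For $B=\lceil F^*\rceil+2$, Markov's inequality gives $P(u_{w^*}\ge e^{-B})\ge1/2$. Hence $A_B(1_{J^*},w^*)\ge1/2$, and the computed maximizer $(z,w)$ has $A_B\ge0.45$.

Apply Procedure 0 to this point. For a fixed market outcome, put
$$X=\sum_i\xi_i\min(1,e^By_iU_i),\qquad\nu=E_JX=\sum_i\min(z_i,e^Bw_iU_i).$$
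By (17), $E_JX^2\le\nu+\nu^2$. Since $X\le e^Bu_x$, the Cauchy–Schwarz inequality gives
$$E_J\min(1,e^Bu_x)\ge E_J\frac X{1+X}\ge\frac{\nu^2}{E_J[X(1+X)]}\ge\frac\nu{2+\nu}\ge\frac{\min(1,\nu)}3.$$

Thus $E_U\min(1,e^Bu_x)$ is a function of $J$ with values in $[0,1]$ and mean at least $0.15$. It is at least $0.1$ with probability at least $0.05$. With probability at least $0.05-\eta/4\ge\eta/4$, this happens for an accepted draw. Since $\min(1,t)\le\sqrt t$, we then have $E_U\sqrt{u_{\hat w}}\ge0.1\,e^{-B/2}M^{-1/2}$. By (6),
$$F(\hat w)\le4B+19\le4F^*+31.\tag{20}$$
If $F^*>\eta/C_2$, the right side is at most $(4+31C_2/\eta)F^*$.

In either case, the repetitions produce a portfolio satisfying the relevant bound, except with probability $e^{-5}$. The evaluation adds at most $2F_0\le2F^*$. Rescaling $\eta$ gives the stated factor.

*Step 4. Running time.* Every argument of $\chi$ in $G_2$ has mean zero and is at least $-1$. We may therefore replace $\chi(v)$ by $\chi(v)-2v$, which is convex and takes values in $[-1,3]$ for $v\ge-1$.

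The integrands of $G_2$ and $A_B$ are then bounded by $3(N+1)$. They are Lipschitz in $(z,w)$, with random constants of mean at most $\operatorname{poly}(N)e^{\bar s}$. For the perspective terms, this follows from $|\chi'|\le2$ and $|\chi(v)-v\chi'(v)|\le1$.

Replace the expectations by sample means. Markov's inequality bounds the Lipschitz constants of these means, so it suffices to control the error on a net of $\mathcal P_H$ whose logarithmic size is polynomial. By Hoeffding's inequality, $\operatorname{poly}(N,\bar s,1/F_0)$ samples give the required uniform accuracy with probability $0.99$ for each program. Only one program needs to succeed. The sampled problems are second-order cone programs or linear programs.

Finally, $-2\log u_w$ is a $2\sqrt{\bar s}$-Lipschitz function of $W_1$. By Gaussian concentration, polynomially many samples evaluate all candidates within $F_0$ with probability $0.99$. □

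### 4.4. Estimation from past returns.

**Corollary 1.** *Suppose that $\bar s\le\Gamma$ and that $(s_{ij})$ is unknown. We observe $T$ independent, identically distributed Gaussian vectors of relative log-returns, whose covariance is a known positive multiple of $(s_{ij})$. If $T\ge C_{\Gamma,\eta}K\log(eN/K)$, a randomized polynomial-time algorithm returns, with probability at least $0.8$, an $\eta$-feasible portfolio with*
$$Q(\hat w)\le(1+\eta)(2+2/\underline s)Q^*,\qquad F_\alpha^\mu(\hat w)\le C_\Gamma\,\underline s^{-\alpha/2}(F_\alpha^\mu)^*.$$
*The second bound holds simultaneously for $\alpha=1,2$ and all drifts with $\int_0^1|\mu_t|^2dt\le\Gamma$.*

*Proof.* Let $S=(s_{ij})$, and let $\hat S$ be the rescaled sample covariance matrix. Fix $\varepsilon\in(0,1)$ and suppose that $T\ge C\varepsilon^{-2}K\log(eN/K)$. The singular value bounds for Gaussian matrices [9] and a union bound show that, with probability $0.99$,
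$$(1-\varepsilon)S\preceq\hat S\preceq(1+\varepsilon)S$$
on all principal submatrices of order $K$.

By the Schur product theorem, the $n$th entrywise powers satisfy the same inequalities with factors $(1\pm\varepsilon)^n$. Expand (3) in these powers and use $|(1\pm\varepsilon)^n-1|\le\varepsilon2^n$. For every portfolio of at most $K$ assets, (16) then gives
$$|\hat Q(w)-Q(w)|\le\varepsilon\sum_{i,j}w_iw_j(e^{2s_{ij}}-1)\le C_\Gamma\varepsilon Q(w).$$
Apply Theorem 1 to $\hat S$, with $\varepsilon$ and the tolerance small enough, and use $R(s)+1\le2+2/s$. This proves the first bound. The second follows from (14). □

## 5. Hardness with artificial indices.

Heuristics are often tested on an artificial index built from $K$ known assets, as in [13]. We show that such an index can be hidden so well that the preceding guarantees are nearly best possible.

**Theorem 3.** *Fix a rational $s>0$ and a number $1\le\rho<R(s)$. In the pure cardinality problem with $s_i=s$ for all $i$, it is NP-hard to approximate $F^*$ within the factor $\rho$. The same holds for $Q^*$.*

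*Proof.* We reduce from Label Cover, whose use for sparse vectors goes back to [1]. An instance is a bi-regular bipartite multigraph with a finite label set on each side. Each edge $e$ carries a map $p_e$ from left labels to right labels. It is satisfied if $p_e$ sends the label of its left end to that of its right end. For every $\omega>0$, there are label sets for which it is NP-hard to distinguish the following cases [2, 21]:

- (Yes) Some labeling satisfies all edges.
- (No) Every labeling satisfies at most a fraction $\omega$ of the edges.

Choose a small rational $\beta\in(0,1)$ and a large integer $r$. Then choose $\ell$ and $\omega$ with $2/\ell+\omega\ell^2\le\beta^3/2$.

Suppose that the two sides have $k_1$ and $k_2$ vertices. Make $rk_2$ copies of each left vertex and $rk_1$ copies of each right vertex. Replace each edge by all edges between copies of its ends. Both cases are preserved; for the No case, choose one random copy of each vertex. The new graph is regular, of degree $d$ say, and at most $d/r$ edges join any two vertices. Let $K\ge2r$ be its number of vertices.

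There is one asset for each vertex $v$ and label $a$. Let $p_{e,v}$ be $p_e$ at the left end of $e$ and the identity at the right end. Using orthonormal vectors $\mathbf e_{e,b}$, indexed by edges and right labels, put
$$\mathbf b_{v,a}=\pm d^{-1/2}\sum_{e\ni v}\mathbf e_{e,p_{e,v}(a)},$$
with the plus sign on the left and the minus sign on the right. In an orthogonal space, take unit vectors $\mathbf t_v$ with pairwise inner products $-1/(K-1)$. Define
$$\theta_{v,a}=\sqrt s\,\big(\sqrt{1-\beta}\,\mathbf b_{v,a}+\sqrt\beta\,\mathbf t_v\big).$$
The Gram matrix is rational and has diagonal entries $s$.

*The Yes case.* Give weight $1/K$ to each asset of a satisfying labeling. Their vectors sum to zero, so the index is a fixed-weight mix of these assets. Their pairwise correlations $\rho_{vv'}$ lie in $[-1/r,0]$, and $\sum_{v'\ne v}\rho_{vv'}=-1$. Hence $\sum_{v'\ne v}\rho_{vv'}^2\le1/r$. The power series of $h$ gives $h(sx)\le x^2h(s)$ for $|x|\le1$. By (7),
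$$Q^*\le(1+1/r)\,h(s)/K.\tag{21}$$

*The No case.* Let $w\in\Delta$ have at most $K$ nonzero entries. We claim that
$$\Big|\sum_{v,a}w_{v,a}\theta_{v,a}\Big|^2\ge(1-\beta)^3s/K.\tag{22}$$
Put $n_v=K\sum_aw_{v,a}$, and let $\ell_v$ be the number of labels of positive weight at $v$. Choose a uniform edge $e$ and a uniform end $v$ of it. Then $v$ is a uniform vertex, so $En_v=1$ and $E\ell_v\le1$. Moreover,
$$\Big|\sum_v\frac{n_v}K\mathbf t_v\Big|^2=\frac{En_v^2-1}{K-1}.$$
This proves (22) if $En_v^2\ge2/\beta$. Assume from now on that $En_v^2<2/\beta$.

Call an edge *bad* if one of its ends has $\ell_v>\ell$, or if it is satisfied by some pair of labels of positive weight. Call it *good* otherwise. By Markov's inequality, edges of the first kind form a fraction at most $2/\ell$. Now label each vertex by a uniformly random label of positive weight, if it has one. Each remaining bad edge is satisfied with probability at least $\ell^{-2}$, so these edges form a fraction at most $\omega\ell^2$.

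The fraction of bad edges is therefore at most $\beta^3/2$. By the Cauchy–Schwarz inequality, $E[n_v1_{e\text{ bad}}]\le\beta$.

On a good edge, the two ends use disjoint coordinates. The end $v$ places mass $n_v/K$ on at most $\ell_v$ of them. There are $Kd$ pairs $(e,v)$. With the convention $0/0=0$, we obtain
$$\Big|\sum_{v,a}w_{v,a}\mathbf b_{v,a}\Big|^2\ge\frac1KE\Big[1_{e\text{ good}}\frac{n_v^2}{\ell_v}\Big]\ge\frac{\big(E[1_{e\text{ good}}\,n_v]\big)^2}{K\,E\ell_v}\ge\frac{(1-\beta)^2}K.$$
This proves (22). Proposition 1 and $\sum w_{v,a}^2\ge1/K$ now give
$$Q^*\ge(1-\beta)^3(e^s-1)/K.\tag{23}$$

The ratio of the bounds (23) and (21) tends to $R(s)$ as $\beta\to0$ and $r\to\infty$. By (15), both bounds hold for $F^*$ up to factors $1+O_s(K^{-1/2})$. Since $K\ge2r$, the same gap is obtained for $F^*$. □

The constant-weight error $|\sum_iw_i\theta_i|^2$ has minimum zero in the Yes case and a positive minimum in the No case. It is therefore NP-hard to approximate within any factor, in the same markets to which Theorem 2 applies. Also, by (14), for $s\le1$ the reduction gives a gap of at least $c\,s^{-\alpha/2}$ for $F^0_\alpha$, with an absolute constant $c>0$. So the order of the factors in Corollary 1 cannot be improved unless NP $\subseteq$ BPP.

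## 6. Conclusions.

The movement of the weights, which makes the in-sample buy-and-hold problem non-convex, makes the expected future error approximable under a cardinality constraint. In the market (1), and with a small tolerance in the position and cost constraints, a factor $(2+o(1))/\underline s$ is attainable as $\underline s\to0$. No smaller leading constant is possible unless NP $\subseteq$ BPP. For $\underline s\ge1$, an absolute constant factor is attainable.

These are complexity results. The exponent $O(\eta^{-3})$ and the constant $C_\eta$ are large, and we have not tested the method numerically. We leave open the gap between $R(s)$ and $R(s)+1$ for the quadratic objective, the best constant for the exact error at long horizons, and the extension to covariances that change with the index weights.
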